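# Anarchic Federated Learning with Data-Dependent Workers: Minimax Rates for Every Moment of Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

In anarchic federated learning (AFL), each worker decides when to take part and how much to compute. The guarantees of Yang, Zhang, Khanduri and Liu (2022) require a bounded delay, and their proofs treat these decisions as independent of the samples drawn. We remove both restrictions. Participation, delays and local step counts may be chosen by an adversary who sees every sample so far. We bound only the $r$-th moment of staleness, averaged over workers and rounds.

For every $r\in(0,\infty]$ we determine the minimax number of rounds needed to find an $\varepsilon$-stationary point with heterogeneous data. The bounds match up to a factor that depends only on $r$ and is universal for $r\ge1$. Data dependence costs one additional term, which for bounded mean staleness can slow training by a factor $\sqrt M$ with $M$ workers. Linear speedup in $M$ survives exactly when $r\ge1/2$. A cross-device algorithm attains the bound for all $r$ with $O(\log M)$ gradient evaluations per sample. A cross-silo algorithm attains it for $r\ge1$ with one.

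## 1 Introduction

Federated learning trains a model on data held by many workers, most of which the server cannot command. Yang et al. (2022) proposed AFL to model this and analyzed two algorithms. Under general arrivals, AFA-CD reaches an error of order $\sigma_G^2$, the data heterogeneity. A stationary point is guaranteed for AFA-CD under uniformly random arrivals, and for AFA-CS when every worker reports within a bounded delay.

These results restrict the workers in two ways. First, one long delay of one worker determines the bound. Second, a worker may not react to its own computation. Yet a worker may stop when its loss flattens, and a hard sample may take longer to process. Such behavior selects the noise that the server sees, and selected noise does not average out across workers. This leads to three questions: *1) Can a stationary point be found when heterogeneous workers react to their data? 2) How heavy can the tail of staleness be before linear speedup is lost? 3) What is the optimal rate?*

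We answer all three. Below, $\tau$ bounds the $r$-th power mean of staleness, $K$ is the number of local samples over which staleness is measured, and $L,\Delta,\sigma_L^2$ are the smoothness, initial gap and noise variance.

- We prove a lower bound for randomized algorithms and every $r>0$ (Theorem 1). For $r\ge1$ it is of order
$$
\frac{\tau L\Delta}{\varepsilon^2}\left[1+\Big(\frac{\sigma_L^2}{K\varepsilon^2}\Big)^{\frac1{r+1}}+\frac{\sigma_L^2}{MK\varepsilon^2}\right]+\tau\min\Big\{M,\frac{\sigma_G}{\varepsilon}\Big\}^{1/r}. \tag{1}
$$
The middle term in the bracket is the price of data dependence.
- For cross-device AFL, we match the lower bound for every $r>0$ with no per-worker storage at the server (Theorem 2). The complexity changes form at $r=1$, $r=1/2$ and $r=\sqrt2-1$.
- For cross-silo AFL, we attain (1) with one gradient per sample and any local optimizer confined to a small ball (Theorem 3). This algorithm needs no knowledge of $\tau$, $r$, $\sigma_L$ or $\sigma_G$.

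Both algorithms allow $\sigma_G=\infty$. In contrast, the AFA algorithms can fail in our model even with identical data and no delay (Proposition 1).

Section 2 reviews earlier work. Section 3 gives the model and the lower bound, Section 4 the algorithms, and Section 5 concludes. Proofs are in the appendix.

## 2 Related Work

**1) Heterogeneous data with flexible participation.** MIFA (Gu et al., 2021), DuDe-ASGD (Wang et al., 2024) and FedSUM (You and Pu, 2025) reuse each worker's latest gradient, as AFA-CS does. FedSUM has squared gradient norm
$$
O\Big(\sigma_L\sqrt{(1+\tau_{\rm avg})L\Delta/(MKT)}+\tau_{\max}(L\Delta+F_0)/T\Big).
$$
Here $\tau_{\rm avg}$ is the time average of the *largest* staleness, and $F_0$ is the mean squared initial local gradient.

Malenia SGD (Tyurin and Richtárik, 2023) and Ringleader ASGD (Maranjyan and Richtárik, 2025) pay the mean computation time in the noise term and the largest one in the other term. This is optimal when only the average loss is smooth, and Tyurin (2024) extends Malenia SGD to varying speeds. These analyses do not treat schedules that react to the gradient noise.

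**2) Data-dependent behavior.** For identical data and stochastic gradients bounded by $G$, Mishchenko et al. (2022) and Dahan et al. (2026) allow data-dependent delays at an extra cost $(GL\Delta M/T)^{2/3}$, with $T$ counting gradients. With identical data no particular worker has to be heard, so they need no staleness condition. Su et al. (2023) let an adaptive adversary *delete* a fraction of the updates of heterogeneous workers, and prove that an error floor then remains.

**3) What is new and what is borrowed.** We treat heterogeneous data, data-dependent behavior and heavy-tailed staleness together, with no floor and no gradient bound. Several ingredients come from earlier work:

- Weighting by the time between participations appears in Wang and Ji (2023) and Xiang et al. (2024).
- Comparison with an ideal sum that includes pending gradients is used by Mishchenko et al. (2022) and Dahan et al. (2026). Our bound on selected noise is in the spirit of Su et al. (2023).
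- Nested reference points come from Zhou et al. (2018), and our use of normalized steps follows Cutkosky and Mehta (2020).
- The lower bound adapts the chains of Carmon et al. (2020) and Arjevani et al. (2023), split between two groups as in Arjevani and Shamir (2015).

## 3 Anarchic Federated Learning with Data-Dependent Workers

**1) Overview of the model.** We minimize $f=\frac1M\sum_{i=1}^Mf_i$, where $f_i(x)=\mathbb E_{\xi\sim D_i}f_i(x;\xi)$. In a *job*, a worker pulls the server's current broadcast, draws samples one at a time, evaluates their gradients and returns a message. A worker must return a job before starting another.

Time consists of rounds $1,\dots,T$, each containing finitely many pulls, draws and returns. A round may be a wall-clock slot, or may end after $m$ returns as in Yang et al. (2022). The *stamp* of a sample is the round in which its job was pulled. All decisions to pull, draw again, stop or return may depend on the losses and on the entire past of all workers.

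**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Fresh samples).** Given everything that precedes a draw by worker $i$, the sample has law $D_i$. For each $x$, $\nabla f_i(x;\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma_L^2$.

**Assumption 3 (Heterogeneity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_G$ for all $i,x$. The value $\sigma_G=\infty$ is allowed.

Fix an integer $K\ge1$. The *age* $A_i(t)$ is the least $a\in\{1,\dots,t\}$ such that the jobs of worker $i$ pulled and returned within rounds $t-a+1,\dots,t$ contain at least $K$ samples. If there is no such $a$, put $A_i(t)=t+1$. When all jobs have at least $K$ steps, $A_i(t)-1$ is the usual staleness of worker $i$'s latest update.

Write $\langle\cdot\rangle$ for the average over $(i,t)\in[M]\times[T]$, and let
$$
\mathcal E=\{\langle A^r\rangle^{1/r}\le\tau\},\qquad \tau\ge1 .
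$$
For $r=\infty$ this means $\max A\le\tau$, and $1/r=1/(r+1)=0$. The condition weakens as $r$ decreases. The symbols $\lesssim,\asymp$ and the constants $c_r,C_r$ involve factors that depend only on $r$ and are universal for $r\ge1$.

**2) A lower bound.** We first note that data dependence breaks the existing algorithms.

**Proposition 1.** *There is an instance with $\sigma_G=0$, full participation, no delay, and data-dependent step counts in $\{K,2K\}$ on which AFA-CD and AFA-CS satisfy*
$$\liminf_{t\to\infty}\mathbb E\|\nabla f(x_t)\|^2\ge\sigma_L^2/(32\pi K).$$
*This holds for every $M$, every local rate $\eta_L\le1/(2KL)$ and every effective server step in $(0,1/L]$.*

To state the minimax complexity, put $X=\sigma_L^2/(K\varepsilon^2)$, $R=\min\{M,\sigma_G/\varepsilon\}$, and
$$
\Gamma(\nu)=\nu^{1/r}\Big(1+\frac{L\Delta}{\nu\varepsilon^2}\Big)\Big(1+\Big(\frac X{\nu^2}\Big)^{\frac1{r+1}}+\frac X{M\nu}\Big),
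\qquad T^*=\tau\,[\Gamma(1)+\Gamma(R)]. \tag{2}
$$

**Theorem 1 (Lower bound).** *There is a universal $c>0$ with the following property. Let $r\in(0,\infty]$, $M\ge2$, $\tau\ge2\cdot42^{1/r}$, $\varepsilon\le c\min\{\sigma_G,\sqrt{L\Delta}\}$ and $T\le c_rT^*$. Take any randomized algorithm whose number of gradient evaluations per sample is bounded independently of the dimension. Then there are an instance satisfying Assumptions 1–3 and a worker behavior for which $\mathcal E$ always holds and the output satisfies $\mathbb E\|\nabla f(\hat x)\|^2>\varepsilon^2$.*

**Remark 1** (Proof in Appendix B.1). The term $\Gamma(\nu)$ comes from hiding a chain of directions in about $M/\nu$ workers. The moment condition lets their jobs last about $\tau\nu^{1/r}$ rounds. The second factor is the length of the chain. The third counts job durations per link, when the rare informative jobs are the ones delayed.

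## 4 The Committed-Weight Averaging (CWA) Algorithms

Both algorithms fix the weight of a sample *before it is drawn*, and both wait before using it. Selection can then act only through the few workers that are very late.

**Blocks.** Let $\kappa=\lceil K/2\rceil$. Each worker groups its samples into blocks, starting from $p_0=0$. Suppose it is about to draw a sample, its $b-1$ earlier blocks are closed, and the sample's stamp exceeds $p_{b-1}$. It then opens block $b$, sets $p_b$ to this stamp, and assigns the block the rounds $J_b=(p_{b-1},p_b]$. The block consists of this sample and the next $\kappa-1$, whichever jobs they belong to. Samples outside blocks have weight zero.

A worker has *settled* round $t$ once its complete, fully returned blocks cover $(0,t]$.

**Steps.** Assume $\varepsilon\le\min\{\sigma_G,\sqrt{L\Delta}\}$; the bound $\sigma_G$ can always be enlarged. Put $N=\lceil2L\Delta/\varepsilon^2\rceil$ and $\gamma=\varepsilon/L$. We take $T=2Nh$ with $h$ an integer. Dropping the last rounds to achieve this at most halves $T$ and multiplies $\tau$ by $2^{1/r}$.

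Epoch $k$ is $I_k=((k-1)h,kh]$, and its model is $x_k$, with $x_1=\dots=x_{N+1}=x_0$. At the end of each epoch $k\in(N,2N]$ the server forms an estimate $v_k$. If the step is *active*, it sets
$$x_{k+1}=x_k-\gamma v_k/\|v_k\|,\qquad 0/0:=0 .$$
Otherwise $x_{k+1}=x_k$.

**Output.** Each algorithm defines a lateness index $\beta_k\ge0$, known to the server by the end of the run. Let $\mathcal G$ consist of the active steps at which $\|v_k\|$ and $\beta_k$ are each at most four times their average over active steps. The output $\hat x$ is $x_k$ for a uniform $k\in\mathcal G$, or $x_0$ if no step is active.

### 4.1 The CWA-CD Algorithm for Cross-Device AFL

**1) The algorithm.** The server writes the gradient as a telescoping sum over time scales. A worker missing from a short scale then causes little bias, because the corresponding difference is small.

Let $\Lambda$ be the largest integer with $2^\Lambda\le\min\{R,N/2\}$. For levels $\ell=0,\dots,\Lambda$ put
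$$
H_\ell=2^\ell h,\qquad \eta_\ell=\frac{H_\ell}{2\tau},\qquad
\nu_\ell=\begin{cases}2^\ell,&\ell<\Lambda,\\R,&\ell=\Lambda,\end{cases}\qquad g_\ell=2\tau(96\nu_\ell)^{1/r}.
$$
Window $(\ell,j)$ is $I_{\ell,j}=((j-1)H_\ell,jH_\ell]$. Its *deadline* is the end of round $(j+1)H_\ell$. Its *anchor* $z_{\ell,j}$ is the model in its first round, or $x_0$ if $j\le0$. With $j'=\lfloor(j+1)/2\rfloor-1$, define
$$
\delta_{i,\ell,j}(\xi)=\nabla f_i(z_{\ell,j};\xi)-\nabla f_i(z_{\ell+1,j'};\xi),
$$
where the second term is omitted for $\ell=\Lambda$.

> **Algorithm 1: CWA-CD**
>
> **At the server**
> 1. Broadcast the anchors needed for the current and previous window of each level.
> 2. Let $D_{\ell,j}$ be $1/M$ times the sum of the contributions to $(\ell,j)$ returned by its deadline.
> 3. At that deadline, record the fraction $\alpha_{\ell,j}$ of workers whose returned weight is below 1. Also record the fraction $\lambda_{\ell,j}$ that are *late*, meaning that they have not settled round $jH_\ell$.
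> 4. At step $k$, with $j_\ell=\lfloor k/2^\ell\rfloor-1$, set
> $$v_k=\sum_\ell D_{\ell,j_\ell},\qquad \beta_k=\sum_\ell\big(\nu_\ell\alpha_{\ell,j_\ell}+\eta_\ell^r\lambda_{\ell,j_\ell}\big),$$
> with $\beta_k=0$ if $r=\infty$. The step is active if $\alpha_{\Lambda,j_\Lambda}<1/(4R)$.
>
> **At each worker**
> 1. On opening block $b$, give it weight $2|J_b\cap I_{\ell,j}|/H_\ell$ in window $(\ell,j)$ if $|J_b|\le g_\ell$, and weight 0 otherwise. Reduce this weight if needed so that the worker's total in the window does not exceed 1.
> 2. Give each sample $1/\kappa$ of its block's weight. Return the weighted sums of $\delta_{i,\ell,j}(\xi)$ for the broadcast windows, with flags for windows just settled or filled to weight 1.

The server needs $O(\log M)$ vector accumulators and no worker identities. A worker keeps $O(\log M)$ scalars between jobs and evaluates at most $4(\Lambda+1)$ gradients per sample.

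**2) Convergence analysis.**

**Theorem 2 (CWA-CD).** *Let $r\in(0,\infty]$ and $T\ge C_rT^*$. Under Assumptions 1–3, for every worker behavior,*
$$\mathbb E\big[\|\nabla f(\hat x)\|^2\mathbf 1_{\mathcal E}\big]\lesssim\varepsilon^2 .$$

Rescaling $\varepsilon$ by a constant changes $T^*$ by a constant factor. So, in the range of Theorem 1, the minimax number of rounds is $\asymp T^*$. Expanding (2) gives the following.

**Corollary 1 (Three thresholds).** *In that range, if $r<\infty$ and $L\Delta/\varepsilon^2\ge R$, the minimax number of rounds is of order*
$$
\frac{\tau L\Delta}{\varepsilon^2}\Big[R^{(1/r-1)_+}+X^{\frac1{r+1}}R^{\frac{(1-2r-r^2)_+}{r(r+1)}}+\frac XM R^{(1/r-2)_+}\Big].
$$

**Remark 2.** Heterogeneity enters the three terms below $r=1$, $r=\sqrt2-1$ and $r=1/2$, respectively. For $\sigma_L,\sigma_G>0$ and $\varepsilon\to0$, the complexity is of order
$$\frac{\tau L\Delta\sigma_L^2}{K\varepsilon^4M^{\min\{1,\,3-1/r\}}}.$$
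Thus linear speedup holds exactly when $r\ge1/2$, and it does not need a bounded mean age.

**Remark 3 (Price of data dependence).** If pulls, returns and step counts are fixed in advance, the minimax complexity is (2) without the term $(X/\nu^2)^{1/(r+1)}$; see the end of Appendix B.2. For $r\ge1$ the two complexities differ by at most a factor of order $M^{1/(r+1)}$. This factor is attained when $X=M$ and $L\Delta/\varepsilon^2\ge R$.

### 4.2 The CWA-CS Algorithm for Cross-Silo AFL

**1) The algorithm.** When $r\ge1$ and the server can store per-worker information, one time scale is enough.

> **Algorithm 2: CWA-CS**
>
> **At the server**
> 1. When worker $i$ settles round $jh$, form its *report*
> $$G_{i,j}=\sum_b\frac{|J_b\cap I_j|}h\,\bar g_{i,b},$$
> where $\bar g_{i,b}$ is the average gradient of block $b$. Put $G_{i,0}=0$.
> 2. At step $k$, let $k-1-d_{i,k}$ be the largest index $j\le k-1$ for which $G_{i,j}$ is available. Set $v_k=\frac1M\sum_iG_{i,k-1-d_{i,k}}$. Every step is active.
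>
> **At each worker**
> 1. Pull the model and run any local optimizer whose iterates stay within distance $\gamma$ of it. Choose each iterate before drawing its sample.
> 2. Stop at will, and return the gradient sums block by block, with their counts and intervals $J_b$.

If $d_{i,k}\ge1$, let $n_{i,k}$ count the steps $k'$ with $d_{i,k'}\ge1$ that use the same report of worker $i$ as step $k$. Otherwise let $n_{i,k}=0$. The lateness index is $\beta_k=\frac1M\sum_i(d_{i,k}+n_{i,k})$.

**2) Convergence analysis.** For $r\ge1$, every monomial of $\Gamma(\nu)$ except $\nu^{1/r}$ is nonincreasing in $\nu$. Hence $T^*$ has the order (1).

**Theorem 3 (CWA-CS).** *Let $r\in[1,\infty]$ and $T\ge CT^*$, with $C$ universal. Under Assumptions 1–3, for every worker behavior, $\mathbb E[\|\nabla f(\hat x)\|^2\mathbf 1_{\mathcal E}]\lesssim\varepsilon^2$.*

Solving for $\varepsilon$, and returning $x_0$ if the solution exceeds $\sqrt{L\Delta}$, gives a rate.

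**Corollary 2 (Linear speedup under arbitrary heterogeneity).** *For $r\ge1$, $T\ge C\tau M^{1/r}$ and a suitable $\varepsilon$, both algorithms achieve*
$$
\mathbb E\big[\|\nabla f(\hat x)\|^2\mathbf 1_{\mathcal E}\big]\lesssim
\sigma_L\sqrt{\frac{L\Delta\tau}{MKT}}+\Big(\frac{\sigma_L^2}K\Big)^{\frac1{r+2}}\Big(\frac{L\Delta\tau}T\Big)^{\frac{r+1}{r+2}}+\frac{L\Delta\tau}T .
$$

**Remark 4.** Suppose each job has at least $K$ steps, and an independent uniform set of $m$ workers returns in each round. Then $A_i(t)$ is dominated by the time back to the second most recent return, so $\mathbb E\langle A\rangle\le2M/m$. With $r=1$ and $\tau=20M/m$, the event $\mathcal E$ has probability at least $0.9$. The leading term is then $\sigma_L\sqrt{L\Delta/(mKT)}$, with no delay bound.

**Remark 5.** Corollary 3 of Yang et al. (2022) states a leading term $1/\sqrt{MKT}$ with no delay factor. Theorem 1 with $r=\infty$ shows that our factor $\sqrt\tau$ cannot be removed. A sample count shows the same. With $m$ returns per round only $n=mKT$ samples arrive, and $n$ samples leave a worst-case error $\Omega(\min\{L\Delta,\sigma_L\sqrt{L\Delta/n}\})$ (Arjevani et al., 2023).

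## 5 Conclusions

Anarchic workers may react to their data without causing an error floor, provided their results are delayed rather than deleted. Formula (2) gives the cost for every moment of staleness. It separates the effects of noise, heterogeneity and data dependence, and it identifies $r=1/2$ as the limit of linear speedup.

# Appendix

Write $P(a)=\langle\mathbf 1\{A>a\}\rangle$. A bar over a quantity indexed by $k$ denotes its average over the $N$ steps.

## A Three Lemmas

**Lemma 1 (Blocks).** *Fix a worker $i$.*

*(a) Every interval $J\subseteq J_b$ satisfies $|J|^2\le2\sum_{t\in J}\min\{A_i(t),|J|\}$. If $|J_b|\ge2$, then $A_i(t)>|J_b|/2$ on at least half of $J_b$.*

*(b) If round $t_0\ge1$ is unsettled at the end of round $t_1$, then $A_i(t)>t-t_0+1$ for $t_0\le t\le t_1$.*

*Proof.* (a) A sample stamped strictly between $p_{b-1}$ and $p_b$ belongs to block $b-1$, since otherwise it would open a block. There are fewer than $K$ such samples. Hence $A_i(t)\ge t-p_{b-1}+1$ for $p_{b-1}<t<p_b$. The successive ages on $J$ are therefore at least $2,3,\dots,|J|,1$, which gives both claims.

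(b) Otherwise $K$ samples with stamps at least $t_0$ have been returned. Samples are returned in the order drawn, so the first $K$ such samples have been returned. At most $\kappa-1$ of them finish a block with stamp below $t_0$. The next $\kappa$ form a block with stamp at least $t_0$. Since $2\kappa-1\le K$, round $t_0$ is settled. ∎

**Lemma 2 (Noise).** *Number all samples in the order drawn. For finitely many indices $a$, let $(\zeta_{n,a})_n$ be vector martingale differences. Let $\omega_n$ be the sum over $a$ of their conditional variances. If $\sum_n\omega_n\le W$ on $\mathcal E$ for a constant $W$, then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_a\sup_m\Big\|\sum_{n\le m}\zeta_{n,a}\Big\|^2\Big]\le4W .$$

*Proof.* Multiply $\zeta_{n,a}$ by the predictable indicator of $\sum_{n'\le n}\omega_{n'}\le W$. This changes nothing on $\mathcal E$. Now apply Doob's $L^2$ inequality and orthogonality of increments. ∎

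**Lemma 3 (Descent).** *Consider a run with at least $N/2$ active steps. Suppose that $y_k,Q_k\ge0$ and that, at each active step,*
$$
\|v_k-\nabla f(x_k)\|\le\tfrac14\|\nabla f(x_k)\|+e_k,\qquad
e_k=9\big(\varepsilon(1+\beta_k)+y_k+\sqrt{\beta_kQ_k}\big).
$$
*Then*
$$\frac1{|\mathcal G|}\sum_{k\in\mathcal G}\|\nabla f(x_k)\|^2\lesssim\varepsilon^2(1+\bar\beta)^2+\overline{y^2}+\bar\beta\,\bar Q=:\Psi .$$

*Proof.* At an active step, $\|\nabla f(x_k)\|\le\frac43(\|v_k\|+e_k)$. Hence $\|v_k-\nabla f(x_k)\|\le\frac13\|v_k\|+\frac43e_k$, and smoothness gives
$$f(x_{k+1})\le f(x_k)-\gamma\big(\tfrac23\|v_k\|-\tfrac43e_k-\tfrac\varepsilon2\big).$$
Sum over the active steps and use $2\Delta/(\gamma N)\le\varepsilon$. By Cauchy–Schwarz, the active average of $\|v_k\|$ is $\lesssim\varepsilon+\bar e\lesssim\sqrt\Psi$.

Markov's inequality gives $|\mathcal G|\ge N/4$. For $k\in\mathcal G$ we have $\|v_k\|^2\lesssim\Psi$ and $\beta_k\le8\bar\beta$. So $\|\nabla f(x_k)\|^2\lesssim\Psi+y_k^2+\bar\beta Q_k$. Average this over $\mathcal G$. ∎

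## B Proofs of the Lower Bounds and of the CWA-CD Guarantee

### B.1 Lower bounds

**Proof of Proposition 1.** Take $f_i(x;\xi)=Lx^2/2+\xi x$ with $\xi\sim N(0,\sigma_L^2)$. With full participation and no delay, both AFA algorithms set $x_{t+1}=x_t-\frac\eta M\sum_iG_i$, where $G_i$ is the average gradient along local SGD. Put $\rho=1-\eta_LL$, so $\rho^K\ge1/2$. After $K'$ local steps,
$$G_i=a_{K'}Lx_t+\frac1{K'}\sum_{j<K'}\rho^{K'-1-j}\xi_j,\qquad a_{K'}=\frac1{K'}\sum_{j<K'}\rho^j\in(0,1].$$
Let the worker stop at $K'=K$ if $U=\sum_{j<K}\rho^{K-1-j}\xi_j$ is positive, and at $K'=2K$ otherwise. Since $\operatorname{Var}U\ge K\sigma_L^2/4$, the noise term has mean
$$b=\Big(\frac1K-\frac{\rho^K}{2K}\Big)\mathbb EU_+\ge\frac{\sigma_L}{4\sqrt{2\pi K}}.$$
As $K'$ is independent of $x_t$, we have $\mathbb Ex_{t+1}=(1-\eta L\,\mathbb Ea_{K'})\mathbb Ex_t-\eta b$. So $|L\,\mathbb Ex_t|\to b/\mathbb Ea_{K'}\ge b$, and Jensen's inequality finishes the proof. ∎

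**Proof of Theorem 1.** It suffices to prove the claim for $T\le c_r\tau\Gamma(\nu)$, for each $\nu\in\{1,R\}$. We take $x_0=0$.

*Step 1: a chain with hidden targets.* Fix smooth radial functions $\psi,\varphi$ on $\mathbb R^d$ whose profiles do not depend on $d$:

- $\psi$ is nonincreasing in the radius, equals 1 up to radius $1/4$, and vanishes from radius $1/2$.
- $\varphi$ is constant near the origin and vanishes from radius 5. Its radial slope lies in $[0,1]$ and equals 1 on $[1/4,4]$. Thus $-5\le\varphi\le0$.

Let $\theta_1,\dots,\theta_B$ be independent uniform standard basis vectors of $\mathbb R^d$. For $z\in(\mathbb R^d)^B$ write $\psi_j=\psi(z_j-\theta_j)$, $\varphi_j=\varphi(z_j-\theta_j)$ and $\psi_0=1$. Define
$$F(z)=\sum_{j=1}^B\psi_{j-1}\varphi_j+\frac12\sum_{j=1}^B(\|z_j\|-1)_+^2 .$$
Then $F(0)-\inf F\le5B$. Each $z_j$ occurs in at most three terms, so $\nabla F$ is Lipschitz with a universal constant.

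Say that $z$ *hits* $j$ if $\|z_j-\theta_j\|\le1/2$. A point independent of $\theta_j$ does so with probability at most $1/d$. We claim that
$$\|\nabla F(z)\|\ge1\quad\text{whenever $z$ does not hit $B$.} \tag{3}$$
Take the first $j$ with $\rho:=\|z_j-\theta_j\|>1/4$, so that $\psi_{j-1}=1$. Differentiate in $z_j$ along $(z_j-\theta_j)/\rho$. The term $\psi_j\varphi_{j+1}$, if present, contributes a nonnegative amount. The term $\varphi_j$ contributes its slope, which is nonnegative and equals 1 if $\rho\le4$. The quadratic term contributes at least $(\|z_j\|-1)_+^2/\rho$, which is at least $(\rho-2)^2/\rho\ge1$ if $\rho\ge4$. This proves (3).

*Step 2: isolating the next link.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put $\Sigma_j=\sum_{l\ge j}\psi_l$ and
$$\Phi^e=\sum_{j\equiv e\ (\mathrm{mod}\ 2)}\psi_{j-1}\varphi_j\,\chi(\Sigma_j),\qquad e\in\{0,1\}.$$
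We show that $\nabla\Phi^e$ and $\nabla^2\Phi^e$ are universally bounded.

A nonnegative function with Lipschitz gradient satisfies $\|\nabla\psi\|^2\lesssim\psi$. So $\|\nabla\Sigma_j\|^2\lesssim\Sigma_j$, while $\nabla^2\Sigma_j$ is block diagonal and bounded. Hence $\varphi_j\chi(\Sigma_j)$ and its first two derivatives are bounded, and they vanish where $\Sigma_j>1$.

Along a unit vector $v$, with $v_0:=0$, the first two derivatives of $\Phi^e$ are therefore at most a constant times
$$\sum_{j:\,\Sigma_j\le1}\big(\|v_{j-1}\|^2+\psi_{j-1}\big)\le3 .$$
Here we used that, if $j_0$ is the first index in the sum, the $\psi$ terms total at most $\psi_{j_0-1}+\Sigma_{j_0}\le2$.

*Step 3: the losses.* Take disjoint sets $S_0,S_1$ of $n$ workers each, and put $\omega=M/n\ge2$. For $\xi\sim\mathrm{Bernoulli}(p)$ let
$$F_i(z;\xi)=F-\Phi^0-\Phi^1+\frac{\omega\xi}p\sum_{e}\mathbf 1\{i\in S_e\}\Phi^e .$$
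The means $\mathbb EF_i$ average to $F$. For a universal $C_0\ge1$, their smoothness and heterogeneity are at most $C_0\omega$, and the gradient variance is at most $C_0^2\omega^2(1-p)/p$. Choose
$$
n=\min\Big\{\Big\lfloor\frac M2\Big\rfloor,\Big\lceil\frac{2C_0M}\nu\Big\rceil\Big\},\quad
p=\min\Big\{1,\frac{4C_0^2\omega^2\varepsilon^2}{\sigma_L^2}\Big\},\quad
B=\Big\lfloor\frac{L\Delta}{20C_0\omega\varepsilon^2}\Big\rfloor .
$$
Set $f_i(x;\xi)=2\varepsilon\mu F_i(x/\mu;\xi)$ with $\mu=2C_0\omega\varepsilon/L$. Then $\omega\asymp\nu$, and $2C_0\omega\varepsilon\le\max\{6C_0,\nu\}\varepsilon\le\sigma_G$ for small $c$. Assumptions 1–3 follow by scaling.

If the formula gives $B=0$, we instead put $B=1$ and use the *scalar instance*
$$f_i(x;\xi)=Lx^2/2+\mathbf 1\{i\in S_1\}\,2\varepsilon\theta\omega\xi x/p,$$
with a uniform sign $\theta$. It also satisfies the assumptions, and $f'(x)=Lx+2\varepsilon\theta$.

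*Step 4: the behavior.* Every job draws $K$ samples. Workers outside $S_0\cup S_1$ complete one job per round, so their age is 1. For the others, divide time into phases of $g$ rounds, where
$$
g=\Big\lfloor\frac\tau2\Big(\frac\omega{84}\Big)^{1/r}\Big\rfloor\ge1,\qquad q=\min\{1,Kp\},\qquad u=\lfloor q^{-1/(r+1)}\rfloor .
$$
Such a worker pulls at the start of a phase whenever it is free, and normally returns at the very end of that phase. Call a job *lucky* if one of its samples equals 1. A lucky job is *held*, so that it lasts $u$ phases, as long as the number of held jobs stays at most $20nq\lceil T/g\rceil$.

We check that $\mathcal E$ always holds. In phase $s$ the age is at most $2g$, unless phase $s-1$ belongs to a held job, in which case it is at most $2ug$. Each held job affects at most $u$ phases in this way. For finite $r$ and $T\ge g$ we have $g\lceil T/g\rceil\le2T$, so
$$\langle A^r\rangle\le1+\frac2\omega(2g)^r(1+20qu^{r+1})\le1+\frac{\tau^r}2\le\tau^r .$$
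If $T<g$ or $r=\infty$, all ages are at most $2g$, and $\mathcal E$ again holds.

*Step 5: the time per link.* For the analysis, draw in advance $K$ Bernoulli seeds for every worker and every possible pull time. Put $s_0=0$. Let $s_{j-1}+Y_j$ be the first phase after $s_{j-1}$ in which a worker of $S_{j\bmod2}$ has a seed equal to 1, and put $s_j=s_{j-1}+Y_j+u-1$.

With $\pi_0=\min\{1,nKp\}$, a union bound gives $\Pr(Y_j\le1/(20\pi_0))\le1/20$. By Markov's inequality, with probability at least $0.9$ fewer than $B/2$ of the $Y_j$ are this small. In that case
$$gs_B\ge gB\max\{u,1/(40\pi_0)\}\gtrsim\tau\Gamma(\nu).$$
The last step uses $g\gtrsim\tau\nu^{1/r}$, $B\gtrsim1+L\Delta/(\nu\varepsilon^2)$, $1/q\gtrsim1+X/\nu^2$ and $1/\pi_0\gtrsim X/(M\nu)$.

Also by Markov's inequality, with probability at least $0.9$ every lucky job of $S_0\cup S_1$ pulled by round $T$ is held. So, for small $c_r$, with probability at least $0.8$ all these jobs are held and $T<gs_B$. Condition on such seeds and on the algorithm's randomness. The schedule is now fixed, and the hidden targets remain independent and uniform.

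In the scalar instance, no lucky job of $S_1$ has returned by round $T$. So $\hat x$ does not depend on $\theta$, and $\mathbb E_\theta f'(\hat x)^2\ge4\varepsilon^2$. This settles that case.

*Step 6: the targets stay hidden.* For a job pulled in round $t$, let $j<B$ be the largest index with $gs_j<t$. Give the job *rank* $j+1$ if it is lucky and its worker lies in $S_{(j+1)\bmod2}$. Give it rank $j$ otherwise. Two facts follow from the construction.

- The result of a rank-$l$ job can influence only jobs pulled after round $gs_l$. Those jobs have rank at least $l$. No rank-$B$ job returns by round $T$.
- In a rank-$l$ job, the term $(\omega\xi/p)\Phi^{(l+1)\bmod2}$ is absent from every sample loss.

Consider a surrogate run in which a rank-$l$ job uses the losses obtained by replacing $\psi_j$ and $\varphi_j$ with zero for all $j>l$. By the first fact and induction, its queries and its message are functions of $\theta_1,\dots,\theta_l$. The output is a function of $\theta_1,\dots,\theta_{B-1}$.

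Let $Q$ bound the total number of queries, and take $d=10B(Q+1)$. With probability at least $0.9$, no rescaled query hits an index above its job's rank, and $\hat x/\mu$ does not hit $B$.

On this event the real and surrogate runs coincide. Indeed, near a query of a rank-$l$ job, $\psi_j=0$ for all $j>l$. The links $\psi_{j-1}\varphi_j$ with $j>l+1$ thus vanish. Link $l+1$ cancels in $F-\Phi^0-\Phi^1$, because $\chi(\Sigma_{l+1})=1$. By the second fact it appears nowhere else. So each query gets the same answer in both runs.

By (3), $\mathbb E\|\nabla f(\hat x)\|^2\ge0.8\cdot0.9\cdot4\varepsilon^2>\varepsilon^2$. Some fixed choice of the targets attains this bound. ∎

### B.2 Proof of Theorem 2

*Step 1: window lengths.* The function $\Gamma$ is a sum of monomials, so $\Gamma(\nu)\le\Gamma(1)+\Gamma(R)$ on $[1,R]$. Also $\eta_\ell=2^\ell T/(4N\tau)$, $2^\ell/N\ge1/(4(1+N/\nu_\ell))$ and $N\le3L\Delta/\varepsilon^2$. For large $C_r$ it follows that
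$$
\eta_\ell\ge(96\nu_\ell)^{1/r}\Big(1+\Big(\frac X{\nu_\ell^2}\Big)^{\frac1{r+1}}+\frac X{M\nu_\ell}\Big),\qquad
\eta_0\ge1+X^{\frac1{r+1}}+\frac XM. \tag{4}
$$
In particular $H_\ell\ge g_\ell$. All pathwise bounds below are on $\mathcal E$, and we write $a=A/\tau$.

*Step 2: lateness.* By Lemma 1(b), a worker late for $(\ell,j)$ has age above $H_\ell/2$ on at least half of window $(\ell,j+1)$. Each window is used by at most $2^\ell$ steps. Hence
$$\overline{\lambda_{\ell,j_\ell}}\le4P(H_\ell/2).$$
If a worker is not late but its weight is below 1, then blocks with $|J_b|>g_\ell$ cover more than half of the window. By Lemma 1(a), such blocks have total length at most $2MT\,P(g_\ell/2)$ over all workers. Therefore
$$\overline{\alpha_{\ell,j_\ell}}\le4P(H_\ell/2)+8P(g_\ell/2)\le12P(g_\ell/2).$$
Since $P(g_\Lambda/2)\le1/(96R)$, at most half of the steps are inactive. For finite $r$, summing geometric series and using $\nu_{\ell+1}\ge2\nu_\ell$ gives
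$$
\bar\beta\le\Big\langle12\sum_\ell\nu_\ell\mathbf 1\{96\nu_\ell<a^r\}+4\sum_\ell\eta_\ell^r\mathbf 1\{\eta_\ell<a\}\Big\rangle\lesssim\langle a^r\rangle\le1 .
$$
For $r=\infty$ all the fractions $\alpha,\lambda$ vanish. In that case read $\eta_\ell^{-r}$ as zero below.

*Step 3: bias.* Fix an active step $k$, and write $z_\ell=z_{\ell,j_\ell}$. We have $j_\ell\ge1$, $j_{\ell+1}=\lfloor(j_\ell+1)/2\rfloor-1$ and
$$I_{\ell,j_\ell}\subseteq(kh-3H_\ell,\;kh-H_\ell]. \tag{5}$$
So $\|z_\ell-x_k\|\le3\cdot2^\ell\gamma$.

With exact gradients and all total weights equal to 1, $v_k$ would telescope to $\nabla f(z_0)$, which is within $3\varepsilon$ of $\nabla f(x_k)$. Missing weight at a level $\ell<\Lambda$ changes this by at most $9\varepsilon\nu_\ell\alpha_{\ell,j_\ell}$.

At level $\Lambda$ no weight is missing if $R=M$, because the step is active. If $R=\sigma_G/\varepsilon$, the change is at most
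$$\frac{\sigma_G+3\cdot2^\Lambda\varepsilon+\|\nabla f(x_k)\|}{4R}\le\varepsilon+\tfrac14\|\nabla f(x_k)\| .$$
The total bias is thus at most $\frac14\|\nabla f(x_k)\|+4\varepsilon+9\varepsilon\beta_k$.

*Step 4: noise.* Let $Z_{i,\ell,j}$ be the weighted sum of the centered values $\delta_{i,\ell,j}(\xi)$ over *all* samples drawn by worker $i$, whether or not they meet the deadline. Weights and anchors are fixed before each draw, so this is a martingale sum. Let $Z^*_{i,\ell,j}$ be the largest norm of its partial sums.

The samples returned by the deadline form a prefix of the worker's samples. Their noise equals $Z_{i,\ell,j}$ unless the worker is late, and it always differs from $Z_{i,\ell,j}$ by at most $2Z^*_{i,\ell,j}$. By Cauchy–Schwarz, the noise in $v_k$ is at most $y_k+2\sqrt{\beta_kQ_k}$, where
$$
y_k=\Big\|\frac1M\sum_{i,\ell}Z_{i,\ell,j_\ell}\Big\|,\qquad Q_k=\frac1M\sum_{i,\ell}\eta_\ell^{-r}(Z^*_{i,\ell,j_\ell})^2 .
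$$
So Lemma 3 applies. It remains to show that $\mathbb E[(\overline{y^2}+\bar Q)\mathbf 1_{\mathcal E}]\lesssim\varepsilon^2$.

*Step 5: variances.* Let $w_{n,\ell,j}$ be the weight of sample $n$ in window $(\ell,j)$, and let $m_\ell=\langle\min\{A,g_\ell\}\rangle$. Lemma 1(a) gives
$$
\frac1{NM}\sum_k\sum_nw_{n,\ell,j_\ell}^2\le\frac{2^\ell}{NM}\cdot\frac{8MTm_\ell}{\kappa H_\ell^2}\le\frac{32m_\ell}{KH_\ell}.
$$
Each $\delta_{i,\ell,j}(\xi)$ has conditional variance at most $4\sigma_L^2$.

At a given step, a sample has positive weight on at most two levels. Indeed, if block $b$ has positive weight at levels $\ell<\ell'$, then (5) gives $H_{\ell'}-3H_\ell<|J_b|\le H_\ell$, so $\ell'=\ell+1$.

The martingales forming $\overline{y^2}$ and $\bar Q$ therefore have total conditional variance $\lesssim\varepsilon^2V$, where
$$V=\sum_\ell\frac{m_\ell}\tau\Big(\frac X{M\eta_\ell}+\frac X{\eta_\ell^{r+1}}\Big).$$
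If $r\ge1$, then $m_\ell\le\tau$ and $\eta_\ell=2^\ell\eta_0$, so (4) gives $V\le4$.

If $r<1$, then by (4) each term in the parentheses is at most $\nu_\ell^{1-1/r}$. Hence
$$
V\lesssim\Big\langle\sum_\ell\min\{a,\nu_\ell^{1/r}\}\,\nu_\ell^{1-1/r}\Big\rangle
=\Big\langle\sum_{\nu_\ell\le a^r}\nu_\ell+a\sum_{\nu_\ell>a^r}\nu_\ell^{1-1/r}\Big\rangle\lesssim\langle a^r\rangle\le1 .
$$
Lemma 2 completes the proof. ∎

*Fixed schedules (Remark 3).* If the schedule is deterministic, so is the set of samples that meet each deadline. Define $Z_{i,\ell,j}$ using only those samples, and take $Q_k=0$. The terms of (4) with exponent $1/(r+1)$ are then never used. Conversely, taking $u=1$ in Appendix B.1 makes the schedule deterministic and yields all the remaining terms of (2).

## C Proof of the CWA-CS Guarantee

We work on $\mathcal E$. Put $\eta=h/(2\tau)$. For large $C$ we have $\eta\ge1+X^{1/(r+1)}+X/M$ and $T\ge128\tau R^{1/r}$. If $r=\infty$, read $\eta^{-r}$ as zero.

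*Step 1: workers without a report.* A worker that uses $G_{i,0}$ at some step has not settled round $h$ by the end of round $(N+1)h$. By Lemma 1(b), its age exceeds $T/4$ in at least $T/4$ rounds. The fraction of such workers is at most $4P(T/4)<1/(4R)$.

There are none if $R=M$. Otherwise their omission biases $v_k$ by at most $\frac14(\varepsilon+\|\nabla f(x_k)\|)$.

*Step 2: lateness.* If $d=d_{i,k}\ge1$, then round $(k-d)h$ is unsettled at the end of epoch $k$. By Lemma 1(b), the age exceeds $dh/2$ on at least half of that epoch. Since $r\ge1$,
$$\frac1{MN}\sum_{i,k}d_{i,k}\le\frac8h\big\langle A\,\mathbf 1\{A>h/2\}\big\rangle\le4\eta^{-r}.$$
Suppose one report is used at $n$ steps with $d_{i,k}\ge1$. These values $d_{i,k}$ are distinct, so they sum to at least $n^2/2$. The corresponding $n_{i,k}$ sum to $n^2$. Hence $\bar\beta\le12\eta^{-r}$.

*Step 3: the error of $v_k$.* Every gradient in $G_{i,k-1-d}$ that is used at step $k$ was evaluated within $(d+2)\gamma$ of $x_k$. The weights of each report other than $G_{i,0}$ sum to 1. So the resulting bias is at most $\varepsilon(2+\beta_k)$.

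Give each sample of block $b$ the weight $|J_b\cap I_j|/(h\kappa)$ in epoch $j$. Let $Z_{i,j}$ be the weighted noise of all samples drawn by worker $i$, returned or not, and put $Z_{i,0}=0$. These are martingale sums. The noise in $v_k$ is
$$\frac1M\sum_iZ_{i,k-1}+\frac1M\sum_{i:\,d_{i,k}\ge1}\big(Z_{i,k-1-d_{i,k}}-Z_{i,k-1}\big).$$
Let $y_k$ be the norm of the first term. By Cauchy–Schwarz with weights $n_{i,k}$, the second has norm at most $\sqrt{2\beta_kQ_k}$, where
$$Q_k=\frac1M\sum_{i:\,d_{i,k}\ge1}\frac{\|Z_{i,k-1-d_{i,k}}\|^2+\|Z_{i,k-1}\|^2}{n_{i,k}} .$$
So Lemma 3 applies. Dividing by $n_{i,k}$ cancels the repeated use of an old report, and thus
$$\bar Q\le\frac2{MN}\sum_{i,j}\|Z_{i,j}\|^2 .$$

*Step 4: variances.* By Lemma 1(a), the squared weights of all samples in all epochs sum to at most
$$\frac{2MT\langle A\rangle}{\kappa h^2}\le\frac{4MN}{K\eta}.$$
Lemma 2 then gives $\mathbb E[\overline{y^2}\mathbf 1_{\mathcal E}]\lesssim\varepsilon^2X/(M\eta)$ and $\mathbb E[\bar Q\mathbf 1_{\mathcal E}]\lesssim\varepsilon^2X/\eta$. By Lemma 3,
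$$\mathbb E\big[\|\nabla f(\hat x)\|^2\mathbf 1_{\mathcal E}\big]\lesssim\varepsilon^2\Big(1+\frac X{M\eta}+\frac X{\eta^{r+1}}\Big)\lesssim\varepsilon^2 .$$
This proves Theorem 3. ∎

## D Discussion

**Scope.** Theorem 1 requires $\varepsilon\le c\sigma_G$, so it does not describe nearly identical data. Its schedule does not keep the number of returns per round constant. If a constant fraction of workers never appears, then $\tau$ is of order $T$, and our results add nothing to the $\sigma_G^2$ floor of Yang et al. (2022).

**Resources.** Complexity is measured in rounds, with age counted in samples. Whether the optimal rate for $r<1$ can always be attained with one gradient per sample is left open. CWA-CD takes $\tau$, $r$ and $R$ as inputs. Both algorithms select their output from stored iterates rather than uniformly from all of them. We report no experiments.
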